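# The Cost of Reversing the Response in Bayesian Generalized Linear Models with a Symmetric Tensor Predictor

Claude

*Autonomous unpublished manuscript*

This article asks how a Bayesian regression on a symmetric tensor with zero diagonal is affected when the response is reversed, as when cases and controls exchange labels. For tensors of odd order nothing changes. For every even order $D$, we show that a rank one coefficient on $s$ nodes becomes a coefficient of rank exactly $s-D+1$. We prove an Eckart–Young type theorem for the reversed coefficient. It gives the squared error of the best rank $R$ approximation exactly for matrices, within a factor $D+1$ for all even orders, and with the sharp asymptotic constant for diffuse signals. We then bound the prior concentration function from both sides and obtain exact posterior convergence rates under the two codings. Reversal can turn a polynomial rate into a logarithmic one, and it worsens the exponent even when the fitted rank is ample. For $V$ equally influential nodes, it raises the required sample size from order $V\log V$ to order $V^2\log V$.

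**KEYWORDS**
Borsuk–Ulam theorem; Low-rank approximation; Posterior lower bound; Spike-and-slab prior; Symmetric tensor

## 1 | INTRODUCTION

Networks and their higher order analogues are often used to predict a scalar outcome, such as disease status from a brain connectome. Building on Guha and Rodriguez (2018), Guhaniyogi and Guha (manuscript; henceforth GG) propose a generalized linear model for this purpose. Off the diagonal, its coefficient is a sum of symmetric rank one tensors, each switched on or off by a binary indicator. GG prove a near optimal convergence rate when the fitted rank exceeds the true rank.

The coding of the outcome is usually a convention, and reversing it replaces the true coefficient $\Gamma_0$ by $-\Gamma_0$. At even order, a minus sign cannot be absorbed into the latent vectors. Since the diagonal is ignored, $-\Gamma_0$ still has a decomposition of the required form, but with a different number of terms. We ask how many terms are needed, how well fewer terms can do, and what this means for the posterior.

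It is well known that inner product models have difficulty with negative association (Hoff, 2008; Chanpuriya et al., 2023), and some recent network regressions allow signed summands (Rodriguez-Acosta et al., 2026). The closest exact result is Shapiro's theorem in factor analysis. It implies that a positive semidefinite $V\times V$ matrix with negative off-diagonal entries has rank at least $V-1$ (see Ning et al., 2015, Section 4). That theorem is limited to matrices and does not give the error at smaller ranks, which is the minimum residual problem of Harman and Jones (1966). On the statistical side, Suzuki (2015) and Guhaniyogi (2017), like GG, give upper bounds in terms of the true or fitted rank. Upper bounds alone cannot show that one coding is worse than another.

This article makes three contributions. First, we derive a sharp inequality between the ranks of $\Gamma$ and $-\Gamma$ from a theorem of Haviv (2019) on Kneser graphs. Second, and this is the main result, we determine the approximation error of a reversed rank one tensor at every rank, up to a factor $D+1$ and exactly when $D=2$. To our knowledge the formula is new even for matrices. Third, we combine it with a small ball inequality for the prior to obtain matching upper and lower posterior rates, logarithmic factors included.

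Section 2 describes the model and the prior. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 | PROBLEM SETTING

### 2.1 | Notations

Fix an even order $D=2m\ge2$ and nodes $1,\dots,V$, with $V\ge D$. A symmetric tensor with zero diagonal is identified with its cells $\Gamma_A$, indexed by sets $A$ of $D$ nodes. We write $\|\Gamma\|^2=\sum_A\Gamma_A^2$. A node is *influential* if it belongs to a nonzero cell.

For $x\in\mathbb R^V$, let $x^A=\prod_{h\in A}x_h$, and let $x^{[D]}$ be the tensor with cells $x^A$. Define
$$\mathcal M_R=\Big\{\sum_{r=1}^R f_r^{[D]}:f_1,\dots,f_R\in\mathbb R^V\Big\},\qquad \operatorname{rank}(\Gamma)=\min\{R:\Gamma\in\mathcal M_R\}.$$
This is the rank used by GG. It is always finite, since a single cell of either sign has rank one.

Let $e_j$ be the $j$th elementary symmetric polynomial. If $w_1\ge\dots\ge w_V$ are the squared coordinates of $\gamma\in\mathbb R^V$ in decreasing order, put
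$$T_R(\gamma)=e_D(w_{R+1},\dots,w_V),$$
which is zero for $R>V-D$. Thus $T_R(\gamma)$ is the squared norm of $\gamma^{[D]}$ after its $R$ strongest nodes are deleted.

### 2.2 | Modeling Framework

The pairs $(X_i,y_i)$, $i\le n$, are independent and identically distributed. With $\alpha=\sum_AX_A\Gamma_A$, the conditional density $g_\Gamma$ of $y$ is either $N(\alpha,1)$ or Bernoulli with log odds $\alpha$. Lower bounds require an informative design. We assume that the cells of $X$ are independent and centered, with $|X_A|\le1$ and $\operatorname{Var}X_A\ge v>0$.

We compare two choices of the true coefficient $\Gamma_0$:
$$\Gamma_+=\sum_{j=1}^{R_0}\gamma_j^{[D]}\ne0,\qquad \Gamma_-=-\Gamma_+,\qquad\text{where }\|\gamma_j\|\le L.\tag{1}$$
Replacing $y$ by $-y$ in the linear model, or by $1-y$ in the logistic model, exchanges the two. The constants $R_0$ and $L$ are fixed, while $V$ and the $\gamma_j$ may depend on $n$.

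### 2.3 | Prior Structure

We use the prior $\Pi$ of GG, with fitted rank $R=R_n$. The coefficient is $\Gamma=\sum_{r\le R}\lambda_rf_r^{[D]}$, where
$$(f_{1,h},\dots,f_{R,h})\sim\zeta_hN(0,I)+(1-\zeta_h)\delta_0,\qquad \zeta_h\sim Ber(\Delta),\qquad\Delta\sim U(0,1).$$
After their hyperparameters are integrated out, the $\lambda_r$ are independent $Ber(1/(1+r^\eta))$ variables, with $\eta>1$. Node $h$ is *active* if $\zeta_h=1$, and summand $r$ is *active* if $\lambda_r=1$.

Below, $c$ and $C$ are positive constants that depend only on fixed parameters and may change from line to line.

## 3 | CONVERGENCE RATE ANALYSIS

### 3.1 | Rank and Approximation of the Reversed Coefficient

The results of this subsection involve neither the prior nor the design. We start with a construction in which each summand takes care of one node.

**Lemma 1** *For $\gamma\in\mathbb R^V$, $1\le k\le V$ and $t>0$, there are vectors $f_1,\dots,f_k$, supported within the support of $\gamma$, such that*
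$$\Big\|\sum_{r\le k}f_r^{[D]}+\gamma^{[D]}\Big\|^2=(1+kt^D)^2\,T_k(\gamma).$$
*When $t=k^{-1/D}$, they satisfy $\sum_r\|f_r\|^2\le5k^2\|\gamma\|^2$.*

**Theorem 2** *If $\Gamma$ has $s$ influential nodes, then*
$$\operatorname{rank}(-\Gamma)\ \ge\ s-(D-1)\operatorname{rank}(\Gamma).$$
*Equality holds for every sum of nonzero rank one tensors on disjoint sets of nodes. In particular, $\operatorname{rank}(-\gamma^{[D]})=s-D+1$ when $\gamma$ has $s\ge D$ nonzero coordinates.*

Hence a rank $R$ assumption can hold under both codings only if at most $DR$ nodes are influential. The next theorem shows that allowing approximation does not remove the obstruction.

**Theorem 3** *For $\gamma\in\mathbb R^V$ and $R\ge0$, let $\operatorname{err}_R(\gamma)=\inf_{\Gamma\in\mathcal M_R}\|\Gamma+\gamma^{[D]}\|^2$.*

*(a) For every even $D$,*
$$\frac{T_R(\gamma)}{D+1}\le\operatorname{err}_R(\gamma)\le T_R(\gamma).$$

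*(b) If $D=2$, then $\operatorname{err}_R(\gamma)=T_R(\gamma)$.*

*(c) If $T_R(\gamma)>0$ and $\tau=\sum_{h>R}w_h/w_{R+1}$, then*
$$\operatorname{err}_R(\gamma)\ge(1-C_D\tau^{-1/2})\,T_R(\gamma),$$
*where $C_D$ depends only on $D$.*

**Remark 1:** In the theorem of Eckart and Young (1936), each unit of rank removes one singular value from the error. Here each unit of rank removes one node.

**Remark 2:** If $\Gamma\in\mathcal M_k$, then $\Gamma+\Gamma_+-\gamma_j^{[D]}\in\mathcal M_{k+R_0-1}$. So for the general coefficient (1),
$$\inf_{\Gamma\in\mathcal M_k}\|\Gamma-\Gamma_-\|^2\ge\frac{\max_jT_{k+R_0-1}(\gamma_j)}{D+1}.\tag{2}$$

### 3.2 | Prior Concentration and Main Statistical Results

Consider the Euclidean version of the prior concentration function of GG,
$$\mathcal E_\pm(\kappa)=-\log\Pi(\|\Gamma-\Gamma_\pm\|\le\kappa).$$
To bound it from below, we show that additional summands cost prior mass even though they may cancel one another. Put $\nu(s,k)=s\min(k,s^{D-1})$.

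**Lemma 4** *Let $f_1,\dots,f_k$ be independent $N(0,I_s)$ vectors, with $s\ge D$ and $k\ge1$, and let $\nu=\nu(s,k)$. For every tensor $\Gamma_*$ and every $\kappa>0$,*
$$P\Big(\Big\|\sum_{r\le k}f_r^{[D]}-\Gamma_*\Big\|\le\kappa\Big)\le(C\kappa^2/\nu)^{c\nu}.$$

Let $s(\kappa)$ be the smallest size of a set $S$ of at least $D$ nodes with $\sum_{A\not\subset S}\Gamma_{+,A}^2\le\kappa^2$. Let $k_-(\kappa)$ be the smallest $k\ge1$ such that $k=s(\kappa)$ or $\max_jT_k(\gamma_j)\le\kappa^2$, and let $k_+(\kappa)=1$. The effective dimensions under the two codings are
$$d_\pm(\kappa)=s(\kappa)\,k_\pm(\kappa).$$
All these functions are nonincreasing in $\kappa$.

**Theorem 5** *Let $0<\kappa\le1$. If $\kappa<\|\Gamma_+\|$, then for every fitted rank,*
$$\mathcal E_\pm(\kappa)\ge c\,d_\pm(C\kappa)\log\{c\,d_\pm(C\kappa)/\kappa^2\}.$$
*If $R\ge R_0k_\pm(\kappa)$, then*
$$\mathcal E_\pm(C\kappa)\le C\,d_\pm(\kappa)\log(V/\kappa).$$

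Write $\Pi_n$ for the posterior, and $d_H$ for the Hellinger distance between joint laws of $(X,y)$. Limits of posterior probabilities are in probability under the true model.

**Theorem 6** *Let $\Gamma_0=\Gamma_\pm$ and $\epsilon_n\to0$. Suppose that*

*(a) $R_nV_n\log n=o(n)$,*

*(b) $R_n\ge R_0k_\pm(\epsilon_n)$,*

*(c) $d_\pm(\epsilon_n)\log n=O(n\epsilon_n^2)$.*

*Then there is a constant $M$ such that $\Pi_n(\|\Gamma-\Gamma_0\|>M\epsilon_n)\to0$. Moreover, $\Pi_n(\|\Gamma-\Gamma_0\|\le\delta_n)\to0$ whenever $\mathcal E_\pm(\delta_n)\ge Mn\epsilon_n^2$.*

For node effects that decay like a power, the two bounds match.

**Corollary 7** *Let $\Gamma_+=\gamma^{[D]}$ with $\gamma_h=h^{-\beta}$ and $\beta>1/2$. Assume $V_n\ge n^{1/(2\beta)}$, $R_n\to\infty$ and $R_nV_n\log n=o(n)$. Define*
$$\epsilon_n^+=\Big(\frac{\log n}{n}\Big)^{\frac{2\beta-1}{4\beta}},\qquad 
\epsilon_n^-=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{2\beta-1}{4\beta+2/D}},\ R_n^{-D(\beta-1/2)}\Big\}.$$
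*There is a constant $M$ such that, under $\Gamma_0=\Gamma_\pm$,*
$$\Pi_n\{\epsilon_n^\pm/M\le d_H(g_\Gamma,g_{\Gamma_0})\le M\epsilon_n^\pm\}\to1.$$

**Remark 3:** Take $D=2$ and $\beta=3/2$, so that the node effects are summable as in GG, and take their choice $R_n\asymp(\log n)^z$ with $z>0$. The rate is $(\log n/n)^{1/3}$ under one coding and $(\log n)^{-2z}$ under the other. Raising the fitted rank improves the second rate only as far as $(\log n/n)^{2/7}$. This does not contradict GG, since by Theorem 2 their rank hypothesis fails after reversal.

**Corollary 8** *Let $\Gamma_+=\gamma^{[D]}$ with $\gamma_h=V^{-1/2}$, where $V=V_n\to\infty$. Put $N_+=V\log V$ and $N_-=V^2\log V$.*

*(a) If $R/V\to\rho\in[0,1]$, then $\operatorname{err}_R(\gamma)/\|\Gamma_-\|^2\to(1-\rho)^D$.*

*(b) If $\Gamma_0=\Gamma_\pm$ and $n/N_\pm\to0$, then $\Pi_n(\|\Gamma-\Gamma_0\|\le\theta\|\Gamma_0\|)\to0$ for every fixed $\theta\in(0,1)$ and every choice of $R_n$.*

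*(c) If $\Gamma_0=\Gamma_\pm$ and $n/N_\pm\to\infty$, the posterior is consistent, with $R_n=1$ for $\Gamma_+$ and $R_n=V-1$ for $\Gamma_-$.*

**Remark 4:** Signed summands remove the asymmetry. If each summand is multiplied by an independent fair sign, the prior is invariant under $\Gamma\mapsto-\Gamma$. The proofs for $\Gamma_+$ still apply: the signs are absorbed into the matrix $B$ in the proof of Lemma 4, the prior mass loses a factor $2^{-R_0}$, and the covering numbers gain a factor at most $2^\nu$. Both codings then have the rate $\epsilon_n^+$.

## 4 | CONCLUSION

With binary rank indicators and a predictor of even order, the coding of the response is a substantive modeling assumption. Reversal multiplies the effective dimension $s(\kappa)$ by $k_-(\kappa)$, the number of nodes that must be fitted one at a time.

Two questions remain. We have not proved that $\operatorname{err}_R(\gamma)=T_R(\gamma)$ for $D\ge4$, although parts (b) and (c) of Theorem 3 suggest it. Also, our statistical lower bounds concern the posterior distribution of the predictive density, which is the criterion of GG. They do not cover its posterior average.

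## APPENDIX A

If $\Gamma=\sum_{r\le R}f_r^{[D]}$, attach to each set $A$ of $m$ nodes the vector $u_A=(f_1^A,\dots,f_R^A)\in\mathbb R^R$. Then
$$\Gamma_{A\cup B}=\langle u_A,u_B\rangle\quad\text{whenever }A\cap B=\emptyset.\tag{3}$$
We use the Borsuk–Ulam theorem: a continuous map from the sphere $\mathbb S^N$ to $\mathbb R^N$ agrees at some pair of antipodal points. In particular, an odd such map has a zero. Its use for disjoint sets goes back to Lovász (1978).

**Proof of Lemma 1**

Order the nodes by decreasing $|\gamma_h|$, and put $b_r=\{1+(r-1)t^D\}/t^{D-1}$. Let $f_{r,h}$ equal $0$ for $h<r$, $-b_r\gamma_r$ for $h=r$, and $t\gamma_h$ for $h>r$.

Consider a cell $A$ with smallest element $j$. If $j\le k$, then
$$\sum_rf_r^A=\{(j-1)t^D-b_jt^{D-1}\}\gamma^A=-\gamma^A.$$
If $j>k$, the sum is $kt^D\gamma^A$. This proves the identity. For $t=k^{-1/D}$ we have $t\le1$ and $b_r\le2k$, so $\sum_r\|f_r\|^2\le(4k^2+k)\|\gamma\|^2$. ∎

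**Proof of Theorem 2**

Haviv (2019, Theorem 1.2) proves the following. Suppose that the members of a family of nonempty subsets of a finite set are assigned nonzero vectors in $\mathbb R^N$, with disjoint members receiving orthogonal vectors. Then all but at most $N$ elements can be colored red or blue so that no member is entirely red or entirely blue.

Let $R=\operatorname{rank}(\Gamma)$ and $R'=\operatorname{rank}(-\Gamma)$. Concatenating minimal decompositions writes the zero tensor with $R+R'$ summands, of which the first $R$ add up to $\Gamma$. By (3), Haviv's theorem applies to the family $\{A:u_A\ne0\}$ with $N=R+R'$.

Every $m$-subset of the support of $f_r$ belongs to this family. Each support therefore contains at most $2(m-1)=D-2$ colored nodes. The supports of $f_1,\dots,f_R$ cover the influential nodes, so
$$s\le(D-2)R+R+R'.$$

Now let $\Gamma$ be a sum of $q$ nonzero rank one tensors with disjoint supports of sizes $s_1,\dots,s_q$. Then $R\le q$, and Lemma 1 gives $R'\le\sum_j(s_j-D+1)=s-(D-1)q$. The inequality just proved forces equality in both bounds. ∎

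**Proof of Theorem 3**

The case $R=0$ is trivial. Otherwise the upper bound follows from Lemma 1 with $k=\min(R,V)$ and $t\to0$.

For the lower bounds, note that the map $\Gamma_A\mapsto x^A\Gamma_A$ sends $\mathcal M_R$ into itself, and does not increase norms if all $|x_h|\le1$. We may therefore change signs, delete the zero coordinates of $\gamma$, and assume $\gamma_1\ge\dots\ge\gamma_V>0$ with $V\ge R+D$. Fix $\Gamma\in\mathcal M_R$ and write $F=\Gamma+\gamma^{[D]}$.

*Proof of (a).* Let $a=(w_{R+1},w_{R+3},\dots)$ and $b=(w_{R+2},w_{R+4},\dots)$. We first show that
$$\|F\|^2\ge e_m(a)e_m(b).\tag{4}$$
We use the alternating moment curve, familiar from proofs of Kneser's conjecture (Matoušek, 2003, Section 3.5). Identify $p\in\mathbb S^R$ with a polynomial of degree at most $R$, and put $z_h(p)=(-1)^hp(h)$. Divide the nonzero coordinates of $z(p)$ into maximal runs of constant sign.

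For $1\le j\le V-R$, the first $N=R+j$ coordinates contain at least $j$ runs. Indeed, they are not all zero. If they had fewer than $j$ runs, some polynomial $q$ of degree at most $j-2$ would match their nonzero signs, making $\sum_{h\le N}\binom{N-1}{h-1}z_hq(h)$ positive. But this sum is, up to sign, an $(N-1)$th finite difference of $pq$. It vanishes because $\deg(pq)\le N-2$.

Thus there are indices $h_1<\dots<h_{V-R}$, with $h_j\le R+j$, along which $z(p)$ strictly alternates in sign. By compactness there is $t_0>0$ such that, for every $p$, they can be chosen with all $|z_{h_j}(p)|>t_0$.

For $t,t'\in(0,t_0)$, consider the disjoint sets $S=\{h:z_h(p)>t\}$ and $S'=\{h:z_h(p)<-t'\}$. One contains $h_1,h_3,\dots$ and the other contains $h_2,h_4,\dots$. Since $w_{h_j}\ge w_{R+j}$,
$$Q:=e_m(w_S)\,e_m(w_{S'})\ge e_m(a)e_m(b)>0.\tag{5}$$

For a set $J$ of nodes, put $U_J=\sum_{A\subset J,\,|A|=m}\gamma^Au_A$. Define
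$$U(p)=\int_0^{t_0}U_{\{h:z_h(p)>t\}}\,dt=\sum_{|A|=m}\min\Big\{t_0,\min_{h\in A}z_h(p)^+\Big\}\gamma^Au_A.$$
This is a continuous map from $\mathbb S^R$ to $\mathbb R^R$, so $U(p)=U(-p)$ for some $p$. Then $\langle U(p),U(-p)\rangle\ge0$, and hence $\langle U_S,U_{S'}\rangle\ge0$ for some $t,t'\in(0,t_0)$. By (3) and the Cauchy–Schwarz inequality,
$$Q\le Q+\langle U_S,U_{S'}\rangle=\sum_{\substack{A\subset S,\ B\subset S'\\|A|=|B|=m}}\gamma^{A\cup B}F_{A\cup B}\le Q^{1/2}\|F\|.$$
Together with (5), this proves (4).

It remains to show that the middle term is the largest in
$$T_R(\gamma)=\sum_{j=0}^De_j(a)e_{D-j}(b).$$
By appending small positive weights and passing to the limit, we may assume that $a$ and $b$ have the same length, greater than $D$. The ratio $\phi_j=e_j/e_{j-1}$ is nondecreasing in each variable. Its derivative has the sign of $e_{j-1}^2-e_je_{j-2}$, evaluated at the other variables, and this is nonnegative by Newton's inequalities.

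Since $a_i\ge b_i\ge a_{i+1}$, we get $\phi_j(a)\ge\phi_j(b)$. Letting $a_1\to\infty$ gives $\phi_{j+1}(a)\le\phi_j(a_2,a_3,\dots)\le\phi_j(b)$. Therefore
$$\phi_1(a)\ge\phi_1(b)\ge\phi_2(a)\ge\phi_2(b)\ge\cdots.$$
Each $e_j(a)e_{D-j}(b)$ is a product of $D$ terms in distinct positions of this chain, and $e_m(a)e_m(b)$ is the product of the first $D$. Hence $T_R(\gamma)\le(D+1)e_m(a)e_m(b)$.

*Proof of (b).* Here $\Gamma_{ij}=\langle u_i,u_j\rangle$. Let $P$ be the orthogonal projection onto a $(V-R)$-dimensional subspace of $\{x:\sum_ix_i\gamma_iu_i=0\}$. Put
$$\sigma_i=P_{ii}^{1/2},\qquad W_{ij}=\sigma_i\sigma_j-P_{ij}.$$
The matrix $W$ has zero diagonal, and $\sum_{i,j}P_{ij}\gamma_i\gamma_j\langle u_i,u_j\rangle=0$. So
$$2\sum_{i<j}W_{ij}\gamma_i\gamma_j\Gamma_{ij}=\Big\|\sum_i\sigma_i\gamma_iu_i\Big\|^2\ge0.\tag{6}$$

Both $P$ and $I-P$ are positive semidefinite. For $i\ne j$, this gives $|P_{ij}|\le\sigma_i\sigma_j$ and
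$$|P_{ij}|\le\{(1-\sigma_i^2)(1-\sigma_j^2)\}^{1/2}\le1-\sigma_i\sigma_j.$$
Hence $0\le\sigma_i\sigma_j\pm P_{ij}\le1$, and
$$\pi_{ij}:=P_{ii}P_{jj}-P_{ij}^2\le W_{ij}\le1.$$
Sum the inequalities $F_{ij}^2\ge2W_{ij}\gamma_i\gamma_jF_{ij}-W_{ij}^2w_iw_j$ and use (6) to obtain
$$\|F\|^2\ge\sum_{i<j}(2W_{ij}-W_{ij}^2)w_iw_j\ge\sum_{i<j}\pi_{ij}w_iw_j.$$

The determinantal random set $S$ with kernel $P$ has exactly $V-R$ elements, and contains $\{i,j\}$ with probability $\pi_{ij}$ (Lyons, 2003). The last sum therefore equals $\mathbb E\,e_2(w_S)$, which is at least $T_R(\gamma)$.

*Proof of (c).* Shrink the first $R$ coordinates of $\gamma$ and rescale, so that $w_1=\dots=w_{R+1}=1$. Then $\sum_hw_h=R+\tau$ and $T_R(\gamma)\le\tau^D/D!$. We may assume that $\tau$ exceeds a large constant depending on $D$. Put $\ell=\lceil\sqrt\tau\rceil$ and $N=R+\ell+1$.

Regard $F$ as a symmetric $D$-linear form with zero diagonal. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of its $V\times V^{D-1}$ unfolding satisfy $\sum_j\sigma_j^2=D!\|F\|^2$.

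Following Hobby and Rice (1965), given $p\in\mathbb S^N$, cut $[0,V]$ into consecutive intervals of lengths $Vp_0^2,\dots,Vp_N^2$, and give the $i$th interval the sign of $p_i$. Let $x_h(p)$ be the integral of this sign function over $[h-1,h]$. The map $x$ is continuous and odd, with values in $[-1,1]^V$, and $|x_h|=1$ for all but at most $N$ nodes.

Put $z_h=\gamma_hx_h$, and let $z^+,z^-$ be the positive and negative parts of $z$. The Borsuk–Ulam theorem gives a point $p$ at which the following $N$ odd equations hold:

- $\sum_{|A|=m}(z^+)^Au_A=\sum_{|A|=m}(z^-)^Au_A$;
- $\sum_hw_hx_h=0$;
- $z$ is orthogonal to the first $\ell$ left singular vectors of the unfolding.

Let $\mu=\sum_hw_h|x_h|$. Then $\mu\ge\tau-\ell-1$ and $\|z\|^2\le\mu$. The vectors $v^\pm=(w_hx_h^\pm)_h$ have entries in $[0,1]$ and sum $\mu/2$, so $m!\,e_m(v^\pm)\ge(\mu/2-m)^m$. By (3) and the first equation,
$$F(z^+,\dots,z^+,z^-,\dots,z^-)\ge(m!)^2e_m(v^+)e_m(v^-)\ge2^{-D}(\mu-D)^D,$$
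where each argument appears $m$ times.

Now substitute $z^\pm=(|z|\pm z)/2$ and expand. The term $F(|z|,\dots,|z|)$ is at most $\sigma_1\mu^{D/2}$. Each of the other $2^D-1$ terms has $z$ as an argument, so its absolute value is at most $\sigma_{\ell+1}\mu^{D/2}$. Since $\sigma_1^2+\ell\sigma_{\ell+1}^2\le D!\|F\|^2$,
$$(\mu-D)^{2D}\le\mu^D(\sigma_1+2^D\sigma_{\ell+1})^2\le\mu^D(1+4^D/\ell)\,D!\|F\|^2.$$
It follows that $D!\|F\|^2\ge(1-C_D\tau^{-1/2})\tau^D$, which proves (c). ∎

## APPENDIX B

Small ball estimates for random product vectors appear in smoothed analysis (Anari et al., 2018). We need a version in terms of determinants. For a positive definite matrix $M$, let $G(M)$ be the geometric mean of its eigenvalues.

**Lemma 9** *Let $a=g_1\otimes\dots\otimes g_{D-1}$, where the $g_j$ are independent $N(0,I_p)$ vectors. Put $N=p^{D-1}$ and $c_0=81^{-(D-1)}$. For every positive definite $N\times N$ matrix $M$ and $0\le\theta\le p/4$,*
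$$\mathbb E(a'Ma)^{-\theta}\le\{c_0N\,G(M)\}^{-\theta}.$$

**Proof** By Jensen's inequality it is enough to take $\theta=p/4$. We integrate out one factor at a time. It then suffices to show, for $M$ of size $pq$, $g\sim N(0,I_p)$ and $Q=(g\otimes I_q)'M(g\otimes I_q)$, that
$$\mathbb E\,G(Q)^{-p/4}\le3^p\{p\,G(M)\}^{-p/4}.\tag{7}$$

Write $M=K'K$, where $K$ is block lower triangular with $q\times q$ blocks $K_{ij}$. With $g=(\xi_1,\dots,\xi_p)$ and $K_i=\sum_{j\le i}\xi_jK_{ij}$, we have $Q=\sum_iK_i'K_i$. Minkowski's determinant inequality and the arithmetic–geometric mean inequality give
$$G(Q)\ge\sum_i|\det K_i|^{2/q}\ge p\prod_i|\det K_i|^{2/(pq)}.$$

Given $\xi_1,\dots,\xi_{i-1}$, we can factor $\det K_i=\det K_{ii}\prod_{l\le q}(\xi_i-z_l)$ with complex $z_l$. For every complex $z$, $\mathbb E|\xi_i-z|^{-1/2}\le1+4/\sqrt{2\pi}<3$. By Hölder's inequality, the conditional mean of $|\det K_i|^{-1/(2q)}$ is at most $3|\det K_{ii}|^{-1/(2q)}$. Integrating out $\xi_p,\dots,\xi_1$ in turn, and using $\prod_i|\det K_{ii}|=(\det M)^{1/2}$, proves (7). ∎

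**Proof of Lemma 4**

Take $D$ disjoint groups of $p=\lfloor s/D\rfloor$ nodes, and put $N=p^{D-1}$. The cells with one node in each group form an $N\times p$ matrix $AB'$. The columns $a_1,\dots,a_k$ of $A$ are independent copies of the vector in Lemma 9, and $B$ is an independent $p\times k$ standard Gaussian matrix.

For $t>0$, let $Z_r=\det(I+t\sum_{j\le r}a_ja_j')\ge1$. Given $A$, the columns of $AB'$ are independent $N(0,AA')$ vectors. So for any fixed matrix $Y$,
$$\mathbb E\exp(-t\|AB'-Y\|_F^2/2)\le\mathbb EZ_k^{-p/2}\le\mathbb EZ_k^{-p/4}.$$

We have $Z_r=Z_{r-1}(1+t\,a_r'Ma_r)$, where $M=(I+t\sum_{j<r}a_ja_j')^{-1}$ satisfies $G(M)=Z_{r-1}^{-1/N}$. For $0\le\theta\le p/4$, Lemma 9 gives
$$\mathbb EZ_r^{-\theta}\le(c_0tN)^{-\theta}\,\mathbb EZ_{r-1}^{-\theta(1-1/N)}.$$
Iterating, $\mathbb EZ_k^{-p/4}\le(c_0tN)^{-\omega}$, where
$$\omega=\frac p4\sum_{j=0}^{k-1}(1-1/N)^j\ge\frac{p\min(k,N)}8\ge c\nu.$$

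Markov's inequality with $t=2\omega/\kappa^2$ bounds the probability in the lemma by $\{e\kappa^2/(2c_0\omega)\}^\omega\le(C\kappa^2/\nu)^\omega$. This proves the claim when $C\kappa^2\le\nu$. Otherwise the claim is trivial. ∎

**Proof of Theorem 5**

*Lower bound.* Condition on the indicators, and suppose that $s$ nodes and $k$ summands are active. If $\|\Gamma-\Gamma_\pm\|\le\kappa$ is possible, then $k\ge1$ and $s\ge s(\kappa)$. Put $\kappa'=\sqrt{D+1}\,\kappa$. For the minus sign, (2) also gives
$$R_0k\ge k+R_0-1\ge k_-(\kappa').$$
Since $s\ge s(\kappa')\ge k_\pm(\kappa')$, in both cases $\nu(s,k)\ge\nu_0:=d_\pm(\kappa')/R_0$.

If $C\kappa^2\le\nu_0$, Lemma 4 bounds the conditional probability by $(C\kappa^2/\nu_0)^{c\nu_0}$. Otherwise this bound is trivial. Averaging over the indicators proves the claim.

*Upper bound.* Let $s=s(\kappa)$ and $k=k_\pm(\kappa)\le s$. Choose $S$ as in the definition of $s(\kappa)$, and restrict every $\gamma_j$ to $S$. For the plus sign, use these restricted vectors. For the minus sign, apply Lemma 1 to each of them with $t=k^{-1/D}$, noting that each has $T_k\le\kappa^2$.

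In either case we obtain $R_0k$ vectors $f_r^*$ supported in $S$, with
$$\Big\|\sum_r(f_r^*)^{[D]}-\Gamma_\pm\Big\|\le(1+2R_0)\kappa,\qquad\sum_r\|f_r^*\|^2\le Csk.$$

The active nodes are exactly $S$ with probability $\{(V+1)\binom Vs\}^{-1}\ge V^{-s-2}$. The active summands are exactly the first $R_0k$ with probability
$$\{(R_0k)!\}^{-\eta}\prod_{r\le R}(1+r^{-\eta})^{-1}\ge c\{(R_0k)!\}^{-\eta}.$$

On the cube of half-width one about $f^*$, the map from the $R_0sk$ active coordinates to $\Gamma$ is $s^C$-Lipschitz for the maximum norm. The cube of half-width $\kappa s^{-C}$ therefore maps into $\{\|\Gamma-\Gamma_\pm\|\le(2+2R_0)\kappa\}$. The Gaussian density on this cube is at least $e^{-Csk}$, so its probability is at least $\exp\{-Csk\log(s/\kappa)\}$. Multiplying the three probabilities completes the proof. ∎

## APPENDIX C

We first compare distances. Let $\delta=\|\Gamma-\Gamma_0\|$, and let $\alpha,\alpha_0$ be the corresponding linear predictors. The design assumptions give
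$$v\delta^2\le\mathbb E(\alpha-\alpha_0)^2\le\delta^2,\qquad\mathbb E(\alpha-\alpha_0)^4\le3\delta^4.$$
In both models, given $X$, the log likelihood ratio $\log(g_{\Gamma_0}/g_\Gamma)$ has mean at most $(\alpha-\alpha_0)^2/2$ and second moment at most $(\alpha-\alpha_0)^2+(\alpha-\alpha_0)^4$. Its unconditional mean and second moment are therefore at most $\delta^2/2$ and $\delta^2+3\delta^4$. We also have
$$d_H(g_\Gamma,g_{\Gamma'})\le\|\Gamma-\Gamma'\|,\qquad d_H(g_\Gamma,g_{\Gamma_0})\ge c\min(\delta,1).\tag{8}$$

The first inequality holds because $d_H^2$ is at most the Kullback–Leibler divergence. For the second, the Paley–Zygmund inequality gives $(\alpha-\alpha_0)^2\ge v\delta^2/2$ with probability at least $v^2/12$. Since $\|\Gamma_0\|\le R_0L^D$, we have $|\alpha_0|\le C$ outside an event of probability at most $v^2/24$. When $|\alpha_0|\le C$, the conditional squared Hellinger distance is at least $c\min\{(\alpha-\alpha_0)^2,1\}$.

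We use two standard results.

- If the prior gives mass $\pi$ to densities whose log likelihood ratio has mean and second moment at most $\epsilon^2$, then the integrated likelihood ratio is at least $\pi e^{-2n\epsilon^2}$ with probability at least $1-1/(n\epsilon^2)$ (Ghosal et al., 2000, Lemma 8.1).
- If $d_H(g_0,g_1)=\epsilon$, there is a test of $g_0$ against $\{g:d_H(g,g_1)\le\epsilon/2\}$ with both error probabilities at most $e^{-cn\epsilon^2}$ (Ghosal and van der Vaart, 2017, Appendix D).

**Proof of Theorem 6**

For large $n$, the assumptions give $R,V\le n$ and $n\epsilon_n^2\ge c\log n$. Theorem 5 then gives $\mathcal E_\pm(C\epsilon_n)\le Cn\epsilon_n^2$. So, for a constant $K$, the integrated likelihood ratio exceeds $e^{-Kn\epsilon_n^2}$ on events $\Omega_n$ of probability tending to one. By Fubini's theorem, every parameter set $\mathcal B$ satisfies
$$\mathbb E\{\Pi_n(\mathcal B)1_{\Omega_n}\}\le e^{Kn\epsilon_n^2}\,\Pi(\mathcal B).\tag{9}$$
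This proves the second assertion for $M>K$, as in Castillo (2008). It also allows us to discard parameters with some $|f_{r,h}|>n$, whose prior probability is at most $2RVe^{-n^2/2}$.

Divide the remaining parameters according to their numbers $s$ and $k$ of active nodes and summands. The tensors in class $(s,k)$ can be covered by $\exp\{C\nu(s,k)\log n\}$ balls of radius $1/n$. To see this, choose the active nodes, and then discretize either the $sk$ active coordinates or the at most $s^D$ cells. All ranges and Lipschitz constants are polynomial in $n$. If $sk=0$, the class contains only the zero tensor. Put
$$r_{s,k}^2=\epsilon_n^2+\nu(s,k)\log n/n.$$
By (a), $\max_{s,k}r_{s,k}\to0$.

For each covering ball that meets $\{\|\Gamma-\Gamma_0\|>M_1r_{s,k}\}$, take the test associated with a point of the intersection. By (8), for large $n$ its alternative contains the whole ball, and its errors are at most $\exp(-cM_1^2nr_{s,k}^2)$. Take the maximum of all these tests over all classes. For large $M_1$, its type I error is at most $(n+1)^2e^{-cM_1^2n\epsilon_n^2}\to0$, and its type II error is at most $e^{-(K+1)n\epsilon_n^2}$. The posterior therefore concentrates on parameters satisfying
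$$\|\Gamma-\Gamma_0\|\le M_1r_{s,k},\tag{10}$$
where $(s,k)$ is the parameter's own class.

Finally, consider the classes with $\nu\log n>M_2n\epsilon_n^2$, where $\nu=\nu(s,k)$. For large $M_2$, they have $s\ge D$, $k\ge1$ and $r_{s,k}^2\le2\nu\log n/n$. By Lemma 4, the prior probability of (10) given the indicators is at most
$$(2CM_1^2\log n/n)^{c\nu}\le\exp(-cM_2n\epsilon_n^2/2).$$
For large $M_2$, (9) shows that these classes have vanishing posterior probability. In every other class, $r_{s,k}^2\le(1+M_2)\epsilon_n^2$. ∎

**Proof of Corollary 7**

Put $a=2\beta-1$. The best set of $s$ nodes is $\{1,\dots,s\}$. For $s\ge D$, the squared norm of the cells not contained in it lies between
$$w_1\cdots w_{D-1}\sum_{h>s}w_h\quad\text{and}\quad e_{D-1}(w)\sum_{h>s}w_h.$$
It is thus of order $s^{-a}$ for $D\le s\le V/2$. For $D\le k\le V/2$,
$$\binom kD(2k)^{-2\beta D}\le T_k(\gamma)\le\Big(\sum_{h>k}w_h\Big)^D,$$
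so $T_k(\gamma)\asymp k^{-aD}$. Consequently, when $\kappa\to0$ and $\kappa^{-2/a}=o(V)$,
$$d_+(\kappa)\asymp\kappa^{-2/a},\qquad k_-(\kappa)\asymp\kappa^{-2/(aD)},\qquad d_-(\kappa)\asymp\kappa^{-2(1+1/D)/a}.$$
The assumption on $V_n$ makes these estimates valid at every fixed multiple of $\epsilon_n^\pm$. Theorem 6 therefore applies with $\epsilon_n=C\epsilon_n^\pm$, and gives the upper bounds in norm.

For the lower bounds, first take either the plus sign, or the minus sign with the first term attaining the maximum. Then $\epsilon_n^\pm$ is polynomially small and $d_\pm(\epsilon_n^\pm)\log n\asymp n(\epsilon_n^\pm)^2$. For fixed $M\ge1$ and large $n$, Theorem 5 gives
$$\mathcal E_\pm(\epsilon_n^\pm/M)\ge cM^{2/a}\,n(\epsilon_n^\pm)^2.$$
The second assertion of Theorem 6 applies once $M$ is large.

If the second term attains the maximum, then $R_n=o(V_n)$. Theorem 3(a) gives $\|\Gamma-\Gamma_-\|\ge cR_n^{-aD/2}$ throughout the support of the prior. Splitting the sequence between the two cases and using (8) completes the proof. ∎

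**Proof of Corollary 8**

For $R\le V$ we have $T_R(\gamma)=V^{-D}\binom{V-R}D$, while $\|\Gamma_\pm\|^2=V^{-D}\binom VD$. Part (a) follows from Theorem 3, using $\tau=V-R$ when $\rho<1$ and only the upper bound when $\rho=1$.

For (b), suppose that a tensor with $s$ active nodes and $k$ active summands is within $\theta\|\Gamma_0\|$ of $\Gamma_0$. Then $k\ge1$ and $\binom sD\ge(1-\theta^2)\binom VD$, so $s\ge cV$. For the minus sign, part (a) also forces $k\ge cV$. Lemma 4 now bounds the prior probability of the ball by $e^{-cN_\pm}$.

On the other hand, $\Pi(\Gamma=0)\ge\prod_{r\ge1}(1+r^{-\eta})^{-1}>0$. By Chebyshev's inequality, the likelihood ratio at $\Gamma=0$ exceeds $e^{-Cn}$ with probability tending to one. The argument for (9) bounds the expected posterior probability of the ball by $e^{Cn-cN_\pm}+o(1)$, which tends to zero.

For (c), the assumptions imply $R_nV_n\log n=o(n)$. Also $s(\kappa)\le V$ and $k_-(\kappa)\le V-D+1$ for every $\kappa$. Apply Theorem 6 with $\epsilon_n^2=R_nV_n\log n/n$. ∎

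## REFERENCES

Anari, N., Daskalakis, C., Maass, W., Papadimitriou, C., Saberi, A. and Vempala, S. (2018) Smoothed analysis of discrete tensor decomposition and assemblies of neurons. *Advances in Neural Information Processing Systems*, **31**.

Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, **2**, 1281–1299.

Chanpuriya, S., Rossi, R. A., Rao, A., Mai, T., Lipka, N., Song, Z. and Musco, C. (2023) Exact representation of sparse networks with symmetric nonnegative embeddings. *Advances in Neural Information Processing Systems*, **36**.

Eckart, C. and Young, G. (1936) The approximation of one matrix by another of lower rank. *Psychometrika*, **1**, 211–218.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *The Annals of Statistics*, **28**, 500–531.

Ghosal, S. and van der Vaart, A. (2017) *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

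Guha, S. and Rodriguez, A. (2018) Bayesian regression with undirected network predictors with an application to brain connectome data. *arXiv:1803.10655*.

Guhaniyogi, R. (2017) Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors. *Journal of Multivariate Analysis*, **160**, 157–168.

Guhaniyogi, R. and Guha, S. Convergence rate for predictive densities of Bayesian generalized linear models with a scalar response and symmetric tensor predictor. Manuscript.

Harman, H. H. and Jones, W. H. (1966) Factor analysis by minimizing residuals (minres). *Psychometrika*, **31**, 351–368.

Haviv, I. (2019) Topological bounds on the dimension of orthogonal representations of graphs. *European Journal of Combinatorics*, **81**, 84–97.

Hobby, C. R. and Rice, J. R. (1965) A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, **16**, 665–670.

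Hoff, P. D. (2008) Modeling homophily and stochastic equivalence in symmetric relational data. *Advances in Neural Information Processing Systems*, **20**.

Lovász, L. (1978) Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, **25**, 319–324.

Lyons, R. (2003) Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, **98**, 167–212.

Matoušek, J. (2003) *Using the Borsuk–Ulam Theorem*. Springer.

Ning, L., Georgiou, T. T., Tannenbaum, A. and Boyd, S. P. (2015) Linear models based on noisy data and the Frisch scheme. *SIAM Review*, **57**, 167–197.

Rodriguez-Acosta, J., Guha, S., Bernard, J., Magalhaes, T. and McOwen, K. (2026) Integrative predictor-dependent learning of network data and spatially correlated nodal attributes for multimodal brain imaging in aging. *arXiv:2603.21032*.

Suzuki, T. (2015) Convergence rate of Bayesian tensor estimator and its minimax optimality. *Proceedings of the 32nd International Conference on Machine Learning*, 1273–1282.
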